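# Soft Windows: Order-Optimal Shuffling for Certified Robustness against Bursts of Packet Reordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A traffic classifier can be certified against packet reordering by shuffling its input at random. Order carries information, so the shuffle should move no packet by more than some budget $L$. We ask how much reordering the best such shuffle can certify for arbitrary base classifiers.

We answer this up to constant factors when the adversary permutes disjoint bursts of lengths at most $m_1,\dots,m_k\le L$. The answer is governed by
$$\Phi=\frac1L\min_{0\le J\le L}\sum_{j}\min\{J+m_j,\;m_j^3/J\}.$$
Under an explicit *soft-window* shuffle, such an attack changes class probabilities by at most $2\sqrt\Phi$. Conversely, on flows of at least $\max\{88L,\sum_j m_j\}$ distinct packets, every shuffle within the budget admits a classifier and an attack that change a class probability by $1-O(1/\Phi)$. On such flows, the threshold number of bursts of length $m$ therefore has order $L/m+L^2/m^3$. For adjacent swaps this is quadratically larger than the existing window certificate. Short and long bursts also interfere, so that no single shuffle is order-optimal against both. The converse concerns shuffling alone, and its constant is large.

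## 1 Introduction

Randomized smoothing [4] certifies a classifier by taking its majority prediction over random perturbations of the input. CertTA [18] applies this method to network flows whose packets may be inserted, substituted, deleted, padded or delayed. Its Appendix C treats one more perturbation, packet reordering. The flow is cut into windows of $\lambda$ packets at a random offset, and each window is shuffled. The resulting certificate covers reorderings whose total displacement is below $\lambda(2\underline{p_A}-1)$, where $\underline{p_A}$ is a lower bound on the probability of the predicted class.

This mechanism, which we call *hard windows*, moves packets by up to $L=\lambda-1$ positions. *What is the most that any shuffle can certify at the same price?* The answer depends on the shape of the attack. Many swaps of neighboring packets and a few scrambled long bursts can have the same total displacement, yet they call for different defenses.

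**Contributions.** We determine, up to constant factors, which collections of bursts can be certified. All negative results concern certificates that hold for every base classifier, on sufficiently long flows of distinct packets.

(i) Stronger Robustness Guarantees. We replace each window boundary by a ramp of width $J$. With the same budget, this certifies order $L^2$ disjoint adjacent swaps (Lemma 1). Hard windows can be defeated by $L+1$ swaps (§ 5.1).

(ii) Optimality. For every list of burst lengths up to $L$, a suitable ramp width is order-optimal among all shuffles (Theorem 1). The converse assumes no independence between packets, and it allows half of them to ignore the budget. For bursts of one length $m$, there is a transition at $m\approx\sqrt L$.

(iii) Interference between Attacks. For $a$ adjacent swaps together with $b$ bursts of length $m\in[L^{2/3},L]$, the cost $\Phi$ has order
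$$\frac{a}{L^2}+\frac{bm}{L}+\frac{\sqrt{ab}}{L}.$$
Because of the last term, there are two attack classes that can each be hidden almost perfectly, although no shuffle hides both (Corollary 2).

## 2 Problem Space and Motivation

**Certified Robustness against Reordering.** The closest earlier results are CertTA's Lemma 3 [18] and Text-CRS [21]. The latter shuffles words within groups of size $\lambda$ and also states an $\ell_1$ radius of at most $\lambda$. Neither certificate covers more than $\lambda/2$ disjoint adjacent swaps. Both analyze one fixed mechanism, which leaves open what other shuffles can do.

**Limits of Randomized Smoothing.** The dimension-dependent barriers in [1, 10, 19] concern noise added to real vectors. They do not directly apply here, because the adversary can only permute coordinates, and a shuffle can be exactly invariant under many permutations.

**Assumptions and Threat Model.** Let $\boldsymbol x=(x_1,\dots,x_n)$ be a flow. For $\tau\in S_n$, the flow $\tau\boldsymbol x$ has packet $x_i$ at position $\tau(i)$. Write $\delta_i=\tau(i)-i$. Fix integers
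$$2\le m_1\le\dots\le m_k\le L,\qquad \boldsymbol m=(m_1,\dots,m_k).$$
The class $\mathcal A(\boldsymbol m)$ consists of all $\tau$ that permute each of $k$ disjoint, possibly empty intervals $B_j$ with $|B_j|\le m_j$ and fix all other positions. We call these intervals *bursts*. The adversary chooses their locations and permutations, knowing the defense but not its random choices.

A *shuffle* is a distribution $\mu$ on $S_n$. It has *budget $L$* if $\sigma\sim\mu$ always satisfies $|\sigma(i)-i|\le L$ for all $i$. Our converse only needs $\mu$ to be supported on
$$\Omega_L=\{\sigma:\ |\sigma(i)-i|\le L\text{ for at least }n/2\text{ indices }i\}.$$

**Design Goal.** For a base classifier $f$, let $p_y(\boldsymbol x)=\mathbb P_{\sigma\sim\mu}(f(\sigma\boldsymbol x)=y)$ and $g(\boldsymbol x)=\arg\max_y p_y(\boldsymbol x)$. A shuffle *certifies* an attack class at level $p\in(1/2,1)$ if
$$p_y(\boldsymbol x)\ge p\ \Longrightarrow\ p_y(\tau\boldsymbol x)>1/2$$
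for all $f$, $\boldsymbol x$, $y$ and all $\tau$ in the class. We seek the lists $\boldsymbol m$ for which some shuffle with budget $L$ certifies $\mathcal A(\boldsymbol m)$.

## 3 Workflow of Soft Windows

Choose real parameters $0\le J\le\lambda$ with $\lambda+J=L+1$. A smoothing sample is generated in three steps.

(i) Draw $\theta$ uniformly from $[0,\lambda)$ and put $c_\ell=\theta+\ell\lambda$ for $\ell\in\mathbb Z$. The intervals $[c_\ell,c_\ell+J]$ are the *ramps*.

(ii) Label the packets independently. A packet at position $i\in(c_\ell,c_{\ell+1}]$ receives label $\ell$ with probability $\sin^2\alpha(i)$ and label $\ell-1$ otherwise, where
$$\alpha(i)=\frac\pi2\min\Big\{1,\frac{i-c_\ell}{J}\Big\}.$$

(iii) Sort the packets by label, breaking ties uniformly at random.

Throughout, a positive number divided by zero is $+\infty$. Thus $J=0$ gives hard windows. The prediction $y_A$ and the bound $\underline{p_A}$ are obtained by Monte Carlo sampling as usual.

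## 4 Robustness Certification by Soft Windows

In § 4.2 we derive the certificate for soft windows. In § 4.3 we study how an arbitrary shuffle responds to one randomly placed burst. In § 4.4 we assemble these bursts into an attack and obtain the matching converse.

### 4.1 Preliminaries

**Affinity.** Let $\mu_\tau$ be the law of $\sigma\tau$ for $\sigma\sim\mu$. It describes the smoothing samples of $\tau\boldsymbol x$. The Hellinger affinity of $\mu$ and $\mu_\tau$ is
$$\rho(\tau)=\sum_\sigma\sqrt{\mu(\sigma)\mu(\sigma\tau)}.$$
Affinity is multiplicative over independent coordinates and cannot decrease under a common randomized map. It also controls total variation distance:
$$1-\rho(\tau)\le \mathrm{TV}(\mu,\mu_\tau)\le\sqrt{2(1-\rho(\tau))}.\tag{1}$$

**Cost of an Attack Class.** Define
$$\kappa_J(m)=\min\{J+m,\ m^3/J\},\qquad \Phi(\boldsymbol m)=\frac1L\min_{0\le J\le L}\sum_{j=1}^k\kappa_J(m_j).$$
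An equivalent form splits the list into $t$ short and $k-t$ long bursts. Put $T_t=\sum_{j\le t}m_j^3$, $U_t=\sum_{j>t}m_j$ and $N_t=k-t$, and let
$$\Psi(\boldsymbol m)=\min_{0\le t\le k}\Big\{\frac{T_t}{L^2}+\frac{U_t}{L}+\frac{\sqrt{N_tT_t}}{L}\Big\}.$$
Then
$$\tfrac23\Psi\le\Phi\le2\Psi.\tag{2}$$
For the upper bound, take $J=\min\{L,\sqrt{T_t/N_t}\}$. When $t>0$, this gives $JN_t+T_t/J\le2\sqrt{N_tT_t}+T_t/L$. For the lower bound, fix $J>0$. The indices with $m_j^3/J\le J+m_j$ form an initial segment $\{1,\dots,t\}$, and $JN_t+T_t/J$ is at least both $2\sqrt{N_tT_t}$ and $T_t/L$. The remaining cases $t=0$ and $J=0$ both have cost $U_0/L$.

### 4.2 Soft-Window Smoothing Mechanism

**Lemma 1.** *Soft windows have budget $L$. If $\tau$ permutes each of the disjoint intervals $B_1,\dots,B_k$ and fixes all other positions, then*
$$1-\rho(\tau)\le\eta:=\frac1\lambda\sum_{j}\min\Big\{J+|B_j|-1,\ \frac{\pi^2}{8J}\sum_{i\in B_j}\delta_i^2\Big\},\tag{3}$$
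*where intervals fixed pointwise are omitted. If moreover $p_{y_A}(\boldsymbol x)\ge\underline{p_A}>1/2$, then $g(\tau\boldsymbol x)=y_A$ whenever*
$$\eta<1-\frac{\sqrt{\underline{p_A}}+\sqrt{1-\underline{p_A}}}{\sqrt2}.\tag{4}$$

*Proof.* A packet with label $\ell$ has its position in $(c_\ell,c_\ell+\lambda+J]$. Hence two packets can change their relative order only if their distance is less than $L+1$. Each packet overtakes at most $L$ others and is overtaken by at most $L$, which proves the budget.

Fix $\theta$ and let $(\boldsymbol e_\ell)$ be orthonormal vectors. For real $i\in(c_\ell,c_{\ell+1}]$, put
$$\boldsymbol v(i)=\cos\alpha(i)\,\boldsymbol e_{\ell-1}+\sin\alpha(i)\,\boldsymbol e_\ell.$$
The labels of packet $x_i$ in $\boldsymbol x$ and in $\tau\boldsymbol x$ have affinity $\langle\boldsymbol v(i),\boldsymbol v(\tau(i))\rangle\in[0,1]$. Let $A_j$ be the product of these numbers over $i\in B_j$. Step (iii) is the same randomized function of the labels for both flows. Therefore
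$$\rho(\tau)\ge\mathbb E_\theta\prod_jA_j\ge1-\sum_j\mathbb E_\theta(1-A_j).$$

We bound each summand in two ways. First, $A_j=1$ unless the real interval spanned by $B_j$ meets a ramp. This has probability at most $(J+|B_j|-1)/\lambda$.

Second, for $J>0$ the curve $\boldsymbol v$ is continuous, with speed $\pi/(2J)$ on ramps and zero elsewhere. Let $r_i$ be the total length of ramp between $i$ and $\tau(i)$. Then
$$1-A_j\le\sum_{i\in B_j}\tfrac12\|\boldsymbol v(i)-\boldsymbol v(\tau(i))\|^2\le\frac{\pi^2}{8J^2}\sum_{i\in B_j}r_i^2.$$
Since $\mathbb E r_i^2\le|\delta_i|\,\mathbb E r_i=\delta_i^2J/\lambda$, Equation (3) follows.

Finally, write $p_A=p_{y_A}(\boldsymbol x)$ and $\tilde p_A=p_{y_A}(\tau\boldsymbol x)$. Applying $f$ gives
$$\sqrt{p_A\tilde p_A}+\sqrt{(1-p_A)(1-\tilde p_A)}\ge1-\eta.$$
The left side equals $\cos(\arcsin\sqrt{p_A}-\arcsin\sqrt{\tilde p_A})$. If $\tilde p_A\le1/2$, it is at most $(\sqrt{\underline{p_A}}+\sqrt{1-\underline{p_A}})/\sqrt2$, contradicting Equation (4). □

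The two terms in Equation (3) pull in opposite directions. A wide ramp makes small displacements hard to notice, while a narrow ramp is rarely hit by a long burst. We now show that every shuffle faces this conflict.

### 4.3 Sensitivity of an Arbitrary Shuffle

Assume $n\ge88L$. We use real functions on $S_n$ with inner product $\langle u,v\rangle=\sum_\sigma u(\sigma)v(\sigma)$. For an interval $W$, let $(\Pi_Wu)(\sigma)$ be the average of $u(\sigma\tau)$ over all permutations $\tau$ of $W$, and let $Q_W=I-\Pi_W$. Both are orthogonal projections. Projections for disjoint intervals commute, and $Q_VQ_W=Q_V$ when $V\subseteq W$.

**Nested Random Intervals.** Let $\Lambda$ be the largest power of two not exceeding $L$, and call $2,4,\dots,\Lambda$ the *dyadic lengths*. Draw $o$ uniformly from $\{0,\dots,n-\Lambda\}$ and set $W_\Lambda=\{o+1,\dots,o+\Lambda\}$. Given $W_{2m}$ with $m\ge2$, let $W_m$ be its left, middle or right subinterval of length $m$, with probabilities $\frac14,\frac12,\frac14$. The position of $W_m$ inside $W_\Lambda$ is independent of $o$, so
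$$\mathbb P(W_m=W)\le2/n\quad\text{for every interval }W.\tag{5}$$

**Local Slopes.** Let $z_i(\sigma)$ be $\sigma(i)-o-\Lambda/2$ clipped to $[-5L/2,5L/2]$. With $W_m^-$ and $W_m^+$ the left and right halves of $W_m$, define
$$s_m(\sigma)=\frac4{m^2}\Big(\sum_{i\in W_m^+}z_i(\sigma)-\sum_{i\in W_m^-}z_i(\sigma)\Big).$$
This measures how fast output position grows with input position. A permutation that keeps packets nearby has positive slope on average, whereas scrambling $W_m$ makes the expected slope zero.

Let $u$ be a unit vector supported on $\Omega_{2L}$. With expectations over the nested intervals, and $s_m$ acting by multiplication, define
$$e(m)=\mathbb E\|Q_{W_m}u\|^2,\qquad R(m)=\mathbb E\langle Q_{W_m}u,\ s_mQ_{W_m}u\rangle.$$
Also set $e(\infty)=1$ and $R(\infty)=\mathbb E\langle u,s_\Lambda u\rangle$.

**Lemma 2.** *We have $R(\infty)\ge1/4$. If $m$ is a dyadic length and $M\ge m$ is a dyadic length or $\infty$, then*
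$$e(m)\le e(M),\qquad |R(m)|\le\frac{10L}{m}e(m),\qquad |R(M)-R(m)|\le30L\sqrt{\frac{e(m)e(M)}{m^3}}.$$

*Proof.* Fix $\sigma\in\Omega_{2L}$, sum $s_\Lambda(\sigma)$ over all values of $o$, and collect the terms belonging to each index $i$. If $\Lambda\le i\le n-\Lambda+1$, then $i$ occupies every slot of $W_\Lambda$ exactly once. Its contribution is nonnegative because clipping is monotone. If also $|\sigma(i)-i|\le2L$, no clipping occurs and the contribution is exactly $1$. Fewer than $2\Lambda$ indices lie outside this range, and each contributes at least $-10L/\Lambda$. The sum is thus at least $n/2-2\Lambda-20L\ge n/4$. Hence $\mathbb E s_\Lambda(\sigma)\ge1/4$, and so $R(\infty)\ge1/4$.

The inequality $e(m)\le e(M)$ follows from nesting. The bound on $|R(m)|$ follows from $|s_m|\le10L/m$.

For the last inequality, write $\Pi=\Pi_{W_m}$ and $Q=Q_{W_m}$. Scrambling $W_m$ assigns balanced random signs to the $z_i$. These signs have mean zero and pairwise correlation $-1/(m-1)$. Consequently
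$$\Pi(s_m)=0,\qquad \Pi(s_m^2)\le\frac{16}{m^4}\cdot\frac m{m-1}\sum_{i\in W_m}z_i^2\le\frac{200L^2}{m^3}.$$
For any $v$, the function $\Pi v$ is invariant under permutations of $W_m$. It follows that $\langle\Pi v,s_m\Pi v\rangle=0$ and $\|s_m\Pi v\|\le15Lm^{-3/2}\|v\|$. Expanding $v=\Pi v+Qv$ gives
$$|\langle v,s_mv\rangle-\langle Qv,s_mQv\rangle|\le30Lm^{-3/2}\|v\|\,\|Qv\|.\tag{6}$$

Next, let $Z_1,\dots,Z_4$ be the sums of the $z_i$ over the four quarters of $W_{2m}$. The identity
$$\tfrac14(Z_2-Z_1)+\tfrac12(Z_3-Z_2)+\tfrac14(Z_4-Z_3)=\tfrac14(Z_3+Z_4-Z_1-Z_2)$$
shows that $s_\Lambda,s_{\Lambda/2},\dots,s_2$ is a martingale for each fixed $\sigma$.

Take $v=Q_{W_M}u$, or $v=u$ if $M=\infty$. The martingale property gives $R(M)=\mathbb E\langle v,s_mv\rangle$, and nesting gives $Qv=Qu$. Taking expectations in Equation (6) and applying Cauchy–Schwarz completes the proof. □

The last inequality links different burst lengths. If $R$ changes by a constant between $m$ and $M$, then $e(m)$ and $e(M)$ cannot both be small. Summing this tradeoff over a list yields the full cost $\Phi$.

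**Lemma 3.** *Let $n\ge88L$. For every list $\boldsymbol m$ of dyadic lengths and every $u$ supported on $\Omega_{2L}$,*
$$\Phi(\boldsymbol m)\,\|u\|^2\le2^{20}\sum_{j=1}^k\mathbb E\|Q_{W_{m_j}}u\|^2.$$

The proof uses only Lemma 2 and Equation (2), and is given in § A.

### 4.4 Robustness Region Derivation

Lemma 3 adds up the effects of separate bursts. For an arbitrary shuffle, these effects need not add when the bursts are applied together. Randomly placed bursts may also overlap. We handle both problems by applying Lemma 3 to a function that has already been averaged over an extremal attack.

**Theorem 1.** *Let $2\le m_1\le\dots\le m_k\le L$, $\Phi=\Phi(\boldsymbol m)$ and $C=2^{29}$.*

*(a) For every $n$, there is a soft-window shuffle with budget $L$ such that*
$$|p_y(\tau\boldsymbol x)-p_y(\boldsymbol x)|\le2\sqrt\Phi$$
*for all base classifiers, flows $\boldsymbol x$, classes $y$ and $\tau\in\mathcal A(\boldsymbol m)$.*

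*(b) Let $n\ge\max\{88L,\sum_jm_j\}$. For every shuffle supported on $\Omega_L$ and every flow $\boldsymbol x$ of $n$ distinct packets, there are a binary base classifier, a class $y_A$ and $\tau\in\mathcal A(\boldsymbol m)$ with*
$$p_{y_A}(\boldsymbol x)\ge1-C/\Phi,\qquad p_{y_A}(\tau\boldsymbol x)\le C/\Phi.$$

*Proof.* (a) Let $J^*$ attain the minimum defining $\Phi$. Use $J=J^*/2$ and $\lambda=L+1-J$, so that $\lambda\ge L/2\ge J$. Reversal maximizes $\sum_{i\in B}\delta_i^2$ over the permutations of a burst $B$, with value $(|B|^3-|B|)/3$. Equation (3) gives
$$\eta\le\frac2L\sum_j\min\Big\{J^*+m_j,\ \frac{\pi^2m_j^3}{12J^*}\Big\}\le2\Phi.$$
Now apply Equation (1).

(b) It suffices to find $\tau\in\mathcal A(\boldsymbol m)$ with $\rho(\tau)\le C/\Phi$. Indeed, the packets are distinct, so we may define $f(\sigma\boldsymbol x)=y_A$ exactly when $\mu(\sigma)>\mu_\tau(\sigma)$. Then
$$1-p_{y_A}(\boldsymbol x)+p_{y_A}(\tau\boldsymbol x)=\sum_\sigma\min\{\mu(\sigma),\mu_\tau(\sigma)\}\le\rho(\tau).$$
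Rounding each $m_j$ down to a power of two shrinks the attack class and decreases $\Phi$ by a factor of at most $8$. We may therefore assume that all lengths are dyadic and prove the bound $2^{26}/\Phi$.

*Step 1: Extremal attacks.* Put $h=\sqrt\mu$. For $A\subseteq\{1,\dots,k\}$, an *$A$-packing* is a family $P$ of disjoint intervals $V_j$, indexed by a subset of $A$, with $|V_j|=m_j$. Define
$$\Pi_P=\prod_{V\in P}\Pi_V,\qquad\omega(A)=\min_{A\text{-packings }P}\|\Pi_Ph\|^2.$$
The function $\omega$ is nonincreasing and takes values in $[0,1]$. Moreover, $\|\Pi_Ph\|^2=\langle h,\Pi_Ph\rangle$ is the average of $\rho(\tau)$ over the attacks with bursts $P$. Thus it suffices to find one $A$ with $\omega(A)\le2^{26}/\Phi$.

*Step 2: A set to which further bursts add little.* Define
$$X(A)=\sum_{j\notin A}\big(\omega(A)-\omega(A\cup\{j\})\big)\ge0.$$
Let $A_\zeta$ contain each index independently with probability $\zeta$. Differentiating the multilinear expression for the expectation gives
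$$-\frac{d}{d\zeta}\mathbb E\,\omega(A_\zeta)=\sum_j\mathbb E\big[\omega(A_\zeta\setminus\{j\})-\omega(A_\zeta\cup\{j\})\big]\ge\mathbb EX(A_\zeta).$$
Hence $\mathbb EX(A_\zeta)\le4$ for some $\zeta\le1/4$.

Call $A$ *light* if, for every $r$, it contains at most half of the last $r$ indices. Read the indices backwards, stepping up for members of $A_\zeta$ and down otherwise. This walk reaches $+1$ with probability at most $\zeta/(1-\zeta)\le1/3$. So $A_\zeta$ is light with probability at least $2/3$, and there is a light set $A$ with $X(A)\le6$. Fix it.

For each $J$, the sequence $\kappa_J(m_j)$ is nonnegative and nondecreasing in $j$. It is therefore a nonnegative combination of indicators of final segments. By lightness, the unused list $\boldsymbol m'=(m_j)_{j\notin A}$ satisfies
$$\Phi(\boldsymbol m')\ge\Phi/2.\tag{7}$$

*Step 3: Adding one burst.* Let $P$ attain $\omega(A)$, and put $u=\Pi_Ph$. Permuting the intervals of $P$ moves each index by at most $L$, so $u$ is supported on $\Omega_{2L}$.

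Fix $j\notin A$ and an interval $W$ of length $m_j$. Let $P_W$ consist of the members of $P$ that meet $W$ without containing it. Put
$$v=\Pi_{P\setminus P_W}h,\qquad\gamma(W)=\|v-u\|^2=\|v\|^2-\omega(A).$$
We claim that
$$\|Q_Wu\|^2\le4\gamma(W)+2\big(\omega(A)-\omega(A\cup\{j\})\big).\tag{8}$$
If a member of $P$ contains $W$, the left side is zero. Otherwise $(P\setminus P_W)\cup\{W\}$ is an $(A\cup\{j\})$-packing, and so
$$\|Q_Wv\|^2=\|v\|^2-\|\Pi_Wv\|^2\le\gamma(W)+\omega(A)-\omega(A\cup\{j\}).$$
Equation (8) follows from $\|Q_Wu\|^2\le2\|Q_Wv\|^2+2\|v-u\|^2$.

*Step 4: The cost of overlaps.* Decompose $h$ orthogonally as
$$h=\sum_{Z\subseteq P}h_Z,\qquad h_Z=\prod_{V\in Z}Q_V\prod_{V\in P\setminus Z}\Pi_V\,h.$$
Then $\gamma(W)=\sum_{\emptyset\ne Z\subseteq P_W}\|h_Z\|^2$. Given a nonempty $Z$, choose any $V\in Z$. If $Z\subseteq P_W$, then $W$ contains an endpoint of $V$. At most $2m_j$ intervals of length $m_j$ do so. Equation (5) and $\sum_Z\|h_Z\|^2=1$ give
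$$\mathbb E\,\gamma(W_{m_j})\le4m_j/n.$$
Summing Equation (8), we obtain
$$\sum_{j\notin A}\mathbb E\|Q_{W_{m_j}}u\|^2\le\frac{16}n\sum_jm_j+2X(A)\le28.$$
Apply Lemma 3 to $u$ and $\boldsymbol m'$. By Equation (7), $\omega(A)\,\Phi/2\le28\cdot2^{20}$, so $\omega(A)\le2^{26}/\Phi$. □

In particular, $\mathcal A(\boldsymbol m)$ can be certified at level $p$ when $\Phi<(2p-1)^2/16$. Under the length condition in (b), no shuffle with budget $L$ certifies it when $\Phi\ge C/(1-p)$.

## 5 Analytical Evaluation

We compare certificates analytically and report no experiments. Fix a level $p\in(1/2,1)$. Constants in this section depend only on $p$.

### 5.1 Robustness Comparison with Hard Windows

For $k$ bursts of equal length $m$, the cost is exactly $\Phi=k\min\{m/L,\ m^3/L^2\}$. Theorem 1 therefore gives the following threshold.

**Corollary 1.** *There are constants $c_1,c_2>0$ such that, for $2\le m\le L$, soft windows with budget $L$ certify $k$ bursts of length $m$ whenever $k\le c_1(L/m+L^2/m^3)$. If $k\ge c_2(L/m+L^2/m^3)$ and $n\ge\max\{88L,km\}$, no shuffle with budget $L$ does.*

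For $m\ge\sqrt L$, the minimum defining $\Phi$ is attained at $J=0$, so hard windows are order-optimal. For shorter bursts, wide ramps lower the cost by a factor of $L/m^2$. Table 1 shows the gain for adjacent swaps.

Table 1: Number of disjoint adjacent swaps certified at $\underline{p_A}=0.99$.

| Budget $L$ | 19 | 49 | 99 | 999 |
|---|---|---|---|---|
| Hard windows [18, Lemma 3] | 9 | 24 | 48 | 489 |
| Soft windows (Lemma 1, $J=\lambda$) | 9 | 57 | 228 | 22,870 |

No sharper analysis of hard windows can make their row grow faster than linearly. Let $\lambda=L+1$, and take a flow of $n\ge3\lambda+1$ distinct packets. Say that a permutation *respects* a residue modulo $\lambda$ if it preserves $\{1,\dots,c\}$ for every $c<n$ with that residue. Let $f$ output $y_A$ exactly when the observed order respects some residue. Then $p_A=1$.

Now swap positions $c,c+1$ for each odd $c\le\lambda$, and positions $2\lambda+c,2\lambda+c+1$ for each even $c$ with $2\le c\le\lambda$. These $\lambda$ disjoint swaps violate every residue. After shuffling, the residue of the chosen window boundaries is still violated. Any other residue has a cut inside each of two full windows, so it is respected with probability at most $\lambda^{-2}$. Hence $\tilde p_A<1/\lambda$.

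### 5.2 Interference between Short and Long Bursts

**Corollary 2.** *For $a$ bursts of length $2$ and $b$ bursts of length $m\in[L^{2/3},L]$,*
$$\Phi=\Theta\Big(\frac a{L^2}+\frac{bm}L+\frac{\sqrt{ab}}L\Big).$$
*In particular, let $L\to\infty$ with $n\ge L^2$, $a=\lceil L^{11/6}\rceil$, $b=\lceil L^{1/4}\rceil$ and $m=\lceil L^{2/3}\rceil$. Each of the two classes alone can be held to total variation $o(1)$ by a shuffle with budget $L$. Every such shuffle has total variation at least $1/2-o(1)$ against one of them.*

*Proof.* The upper bound on $\Phi$ is Equation (2) with $t=a$. For $0\le J\le L$, we have $\kappa_J(2)\ge1/(J+1)$ and $\kappa_J(m)\ge(J+m)/2$. The sum $a/(J+1)+b(J+m)/2$ is at least each of $a/(2L)$, $bm/2$ and $\sqrt{2ab}$, which gives the lower bound.

In the example, the separate costs have orders $L^{-1/6}$ and $L^{-1/12}$, while the joint cost has order $L^{1/24}$. Theorem 1(a) handles each class alone. Theorem 1(b) gives a joint attack $\tau_1\tau_2$, with one factor from each class, whose total variation is $1-o(1)$. Finally,
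$$\mathrm{TV}(\mu,\mu_{\tau_1\tau_2})\le\mathrm{TV}(\mu,\mu_{\tau_1})+\mathrm{TV}(\mu,\mu_{\tau_2}).\qquad\square$$

### 5.3 Reordering of an Entire Flow

**Corollary 3.** *For integers $1\le w<n$, the least budget needed to certify all reorderings with $\max_i|\delta_i|\le w$ is $\Theta(\min\{n,\ w\sqrt n\})$.*

*Proof.* A uniform shuffle has budget $n-1$ and hides every reordering. Alternatively, Lemma 1 with $J=\lambda$ and the whole flow as one burst gives $\eta\le\pi^2nw^2/(2(L+1)^2)$.

For the lower bound, we may assume $2\le L\le n/88$. Put $m=\min\{w+1,L\}$. The class contains every attack with $\lfloor n/m\rfloor$ bursts of length $m$. By Theorem 1(b), certification requires
$$\frac n2\min\{1/L,\ m^2/L^2\}<\frac C{1-p}.$$
If $m=L$, this forces $L=\Omega(n)$. Otherwise it forces $L=\Omega(\min\{n,w\sqrt n\})$. □

By § 5.1, hard windows need a budget of order $n$ already for $w=1$.

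## 6 Discussion and Related Work

**Content-Dependent Shuffles.** Letting the shuffle depend on the packets does not help in the worst case. Suppose each ordering $\boldsymbol x$ of $n$ fixed distinct packets has its own law $\mu^{\boldsymbol x}$ on $\Omega_L$. Apply Theorem 1(b) to the average of these laws to obtain $\tau$. If $\boldsymbol x$ is a uniformly random ordering, so is $\tau\boldsymbol x$. Convexity of total variation then gives the conclusion of (b) for at least one ordering.

**Other Smoothing Operations.** Our certificate survives any processing applied after the shuffle, including packet selection and additive noise. The converse covers shuffling alone. It does not limit mechanisms that discard or alter packets, such as RS-Del [8] or hybrid smoothing [5], or certificates that exploit the structure of a particular classifier. Its constant is too large for numerical use. Displacement is also only a proxy for accuracy, which we have not measured.

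**Order Privacy.** Meehan et al. [11] use Mallows shuffles to hide the order within a group. Ye et al. [20] perturb the temporal order of a time series. These works seek likelihood-ratio guarantees between neighboring orders, whereas our question concerns many simultaneous bursts of different lengths.

**Origins of the Techniques.** Smoothing certificates based on $f$-divergences appear in [6]. The quadratic gain from smooth square-root densities comes from Raz's counterexample to strong parallel repetition [14] and the tilings of Kindler et al. [9]. Braverman and Minzer [2] show that permutation symmetry removes most of that gain in the tiling problem. The operators $\Pi_W$ are the updates of the block dynamics studied in [13]. Step 2 uses the Margulis–Russo formula [15], and Step 4 uses an Efron–Stein-type decomposition [7]; see [12] for both tools. The doubling sequence in § A adapts a standard device from interpolation theory [3]. The facts about affinity in § 4.1 are standard [16, 17].

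## 7 Conclusion

On sufficiently long flows, the single quantity $\Phi$ determines up to constant factors which collections of bursts of length at most $L$ a shuffle with budget $L$ can certify for all classifiers. Adding a ramp width to CertTA's window shuffle attains this limit. The best width depends on the mixture of burst lengths, and no choice of shuffle removes that dependence.

## A Supplementary Proof of Lemma 3

*Proof.* By homogeneity, assume $\|u\|=1$. Set $m_{k+1}=\infty$, $e_j=e(m_j)$, $R_j=R(m_j)$ and $S=\sum_{j\le k}e_j$. We will find a split $t$ at which all three terms of $\Psi$ are $O(S)$.

*Step 1: A monotone version of $R$.* Put $F_i=\min_{i\le j\le k+1}R_j$. This sequence is nondecreasing, and $F_{k+1}\ge1/4$. Lemma 2 gives
$$F_j\le10L\,e_j/m_j\qquad(j\le k).\tag{9}$$
It also gives
$$m_i^3(F_j-F_i)^2\le3600L^2e_ie_j\qquad(i<j\le k+1).\tag{10}$$
To see this, write $F_i=R_\ell$ with $\ell\ge i$. If $\ell\ge j$, then $F_j=F_i$. Otherwise $e_\ell\le e_j$, and
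$$0\le F_j-F_i\le|R_j-R_i|+|R_\ell-R_i|\le60L\sqrt{e_ie_j/m_i^3}.$$

*Step 2: The first two terms.* Define
$$t_-=\#\{j\le k:F_j<1/12\},\qquad t_+=\#\{j\le k:F_j\le1/6\},$$
and consider any $t\in[t_-,t_+]$. For $t<j\le k$, Equation (9) gives $m_j/L\le120e_j$. For $i\le t$, we have $F_{k+1}-F_i\ge1/12$. Since $e_{k+1}=1$, Equation (10) gives $m_i^3/L^2\le720^2e_i$. Hence
$$T_t/L^2+U_t/L\le720^2S\qquad\text{for all }t\in[t_-,t_+].\tag{11}$$

*Step 3: The interference term.* Let $D=\min_{t_-\le t\le t_+}N_tT_t$. We claim that
$$\sqrt D\le2880\,LS.\tag{12}$$
If $t_-=0$ or $t_+=k$, then $D=0$. Assume therefore that $1\le t_-\le t_+<k$.

Starting from $t_0=t_-$, let $t_{r+1}$ be the least $t\in(t_r,t_+]$ satisfying both
$$T_t\ge2T_{t_r}\quad\text{and}\quad N_t\le N_{t_r}/2.$$
If there is none, set $t_{r+1}=t_++1$ and stop. This produces $t_0<\dots<t_d=t_++1$. For $0\le r<d$, put $q_r=t_{r+1}-1$ and $\Delta_r=F_{t_{r+1}}-F_{t_r}\ge0$. By the definitions of $t_\pm$,
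$$\sum_r\Delta_r=F_{t_++1}-F_{t_-}\ge1/12.$$
The index $q_r$ lies in $[t_r,t_+]$ and fails at least one of the two conditions. Thus $T_{t_r}>T_{q_r}/2$ or $N_{q_r}>N_{t_r}/2$. In either case,
$$N_{q_r}T_{t_r}\ge D/2.\tag{13}$$

With $t_{-1}=0$, define the integer intervals
$$I_r=(t_{r-1},t_r],\qquad K_r=\begin{cases}[t_{r+1},t_{r+2}],&r+2<d,\\ [t_{r+1},k],&\text{otherwise}.\end{cases}$$
The doubling of $T$ gives $\sum_{i\in I_r}m_i^3\ge T_{t_r}/2$. We also have $|K_r|\ge N_{q_r}/2$. Indeed, in the first case $|K_r|=N_{t_{r+1}}-N_{t_{r+2}}+1\ge N_{t_{r+1}}/2+1$, and in the second $|K_r|=N_{q_r}$. The sets $I_r$ are disjoint, and each index belongs to at most two sets $K_r$.

For $i\in I_r$ and $j\in K_r$, we have $i<j$ and $F_j-F_i\ge\Delta_r$. Summing Equation (10) over these pairs and using Equation (13) yields
$$\frac D8\,\Delta_r^2\le3600L^2\Big(\sum_{i\in I_r}e_i\Big)\Big(\sum_{j\in K_r}e_j\Big).$$
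Take square roots, sum over $r$, and apply Cauchy–Schwarz:
$$\frac1{12}\sqrt{D/8}\le60L\sqrt{S\cdot2S}.$$
This is Equation (12).

Finally, choose $t$ attaining $D$. Equations (2), (11) and (12) give
$$\Phi\le2\Psi\le2(720^2+2880)S\le2^{20}S.\qquad\square$$
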